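\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemm}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{deff}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{exam}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\e}{\varepsilon}
\newcommand{\be}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{\bf On Zero-Sum Stochastic Differential Games\\ whose Value Is Not a Borel Function of the Payoff}
\author{Claude}
\date{Autonomous unpublished manuscript}

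\begin{document}
\maketitle

\begin{abstract}
We show that the value of a zero-sum stochastic differential game with square-integrable controls need not be a Borel function of its terminal payoff. Here payoffs are $1$-Lipschitz, take values in $[0,1]$, and converge locally uniformly. In such a game, no iteration of countable limits of bounded-control games recovers the value for all payoffs, and no Borel notion of solution of the Isaacs equation characterizes it.

For the strategies of Fleming and Souganidis, with no growth restriction, we solve the game $dX=(\mu+\nu)\,dt+\sigma\,dB$ with controls in closed convex cones $\U\subset\V$. If $\V$ has an interior point, the value is non-Borel exactly when the Hamiltonian takes the value $+\infty$ and the cone on which it is finite has uncountably many extreme rays. This first happens in dimension four. For the random-field strategies of Bayraktar and Yao, we obtain a non-Borel value in a game whose Isaacs equation is the heat equation. In deterministic games, by contrast, strategies with both memory and linear growth give a value that is a double limit of truncated values, and one limit does not always suffice.

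\smallskip\noindent{\bf Keywords:} Zero-sum stochastic differential games, unbounded controls, Elliott--Kalton strategies, face-lift, viscosity solutions, analytic sets, well-founded trees.
\end{abstract}

\tableofcontents

\section{Introduction}

In this paper we ask how much of the theory of Fleming and Souganidis \cite{FS} can be kept when both players use square-integrable controls, as proposed by Bayraktar and Yao \cite{BY11}. We construct games for which two parts of that theory are lost: the approximation of the value, and its characterization as the only solution of an equation.

For compact control sets, the value in the sense of Elliott and Kalton \cite{EK} is the limit of discrete-time values and the unique viscosity solution of the Isaacs equation \cite{FS}; see \cite{BL} for payoffs given by BSDEs. Unbounded controls can often be treated by truncation. Krylov \cite{Kry} does so for one controller, and Atar and Budhiraja \cite{AB} for a game associated with the infinity Laplacian. Rampazzo \cite{Ram} examined the relation between a deterministic game and its truncations, and Qiu and Yong \cite{QY} proved uniqueness under coercivity conditions.

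Bayraktar and Yao \cite{BY11} ask only for linear growth in the controls. They observe that the discretization of \cite{FS} is then unavailable, and they argue directly, with strategies that are measurable random fields. Their conclusions are one-sided viscosity properties for Hamiltonians that may be infinite, with no uniqueness statement. Their later paper \cite{BY13} proves a weak dynamic programming principle for strategies with memory and linear growth, assuming that each player can neutralize the large controls of the other. It is natural to hope that a better scheme, or a better notion of solution, would restore the full picture of \cite{FS} under the hypotheses of \cite{BY11}.

To test this, we fix the dynamics
\begin{equation}\label{sde}
X_s=x+\int_t^s b(r,X_r,\mu_r,\nu_r)\,dr+\sigma B^t_s,\qquad s\in[t,T],
\end{equation}
and regard the value $\inf_\beta\sup_\mu E[h(X_T)]$ as a function of $h$. With bounded controls this function is continuous. Anything obtained from bounded controls by countable limits is therefore Borel, and so is the unique solution of any problem posed by Borel conditions. Our results depend on the class from which $\beta$ is drawn.

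\smallskip\noindent i) {\it Strategies of \cite{FS}, without a growth bound.} Let $b=u+v$, with controls in closed convex cones $\U\subset\V$. The value is the heat extension of a two-player face-lift of $h$ (Theorem \ref{formula}). When $\V$ has an interior point, we determine exactly which cones make it Borel (Theorem \ref{dichotomy}). For the others, every Borel approximation has worst-case error at least $1/2$, which is the error of the constant guess $1/2$. The mechanism is that one player can force the other along an increasing sequence in the order of $\V$, and the tree of all finite integer sequences embeds in that order.

\smallskip\noindent ii) {\it Random-field strategies of \cite{BY11}.} The priority value itself is non-Borel in a five-dimensional game in which the responding player has four actions and all four Hamiltonians of \cite{BY11} are that of the heat equation (Theorem \ref{heat}). Here the mechanism is that one player can magnify the errors of the other, who does not remember the magnification.

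\smallskip\noindent iii) {\it Strategies with memory and the growth bound of \cite{BY13}.} The two negative results do not cover this class. For deterministic games we show that they cannot: the value is a double limit of truncated values. In general it is not a single limit of continuous functionals (Proposition \ref{linear}). We do not prove the stochastic version of this statement.

\smallskip
The one-player face-lift is familiar from hedging under constraints \cite{BCS}. Coding trees into games is a standard device of descriptive set theory \cite{Kec}, and the measurability of the values of parametrized games is studied in \cite{PS}. Transfinite constructions of winning regions occur for hybrid games \cite{Pla} and for abstract approach problems \cite{Ser}, and undecidable pursuit problems are given in \cite{IKP}. We know of no earlier result excluding all countable approximations for a finite-horizon differential game with Lipschitz data.

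Section 1 continues with notation and with the consequences of non-Borel dependence. Section 2 defines the games. Sections 3, 4 and 5 treat i), ii) and iii), and Section 6 contains all the proofs.

\subsection{Notation and Preliminaries}

Let $\N=\{1,2,\dots\}$, let $\be_i$ be the coordinate vectors, and write $|A|$ for the Lebesgue measure of $A\subset\R$. For $t\in[0,T]$, $B^t$ is the canonical $d$-dimensional Brownian motion on $[t,T]$ with $B^t_t=0$. It lives on $(\Omega^t,P)$ and generates the filtration $(\mathcal F^t_s)$. We allow $d=0$; then $\Omega^t$ is a point and the game is deterministic.

The dual of a closed convex cone $\V\subset\R^k$ is $\V^*=\{p:p\cdot v\ge0\text{ for all }v\in\V\}$. We use that $\V^{**}=\V$, and that a closed convex cone containing no line is generated by its extreme rays \cite{Roc}.

The space of payoffs is
\[
\cH=\{h:\R^k\to[0,1]\ :\ |h(x)-h(x')|\le|x-x'|\text{ for all }x,x'\}.
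\]
It is compact and metrizable under locally uniform convergence.

\subsection{Trees and Non-Borel Functionals}

For finite sequences $s,s'\in\N^{<\N}$, we write $s\preceq s'$ if $s$ is an initial segment of $s'$, and $si$ for $s$ followed by $i$. A {\it tree} is a non-empty subset of $\N^{<\N}$ closed under initial segments. The trees form a compact subset ${\rm Tr}$ of the Cantor space $\{0,1\}^{\N^{<\N}}$. A tree is {\it ill-founded} if it has an infinite branch, and {\it well-founded} otherwise.

A subset of a Polish space is {\it analytic} if it is a projection of a Borel set. We shall use the classical fact that {\it the set of well-founded trees is not analytic}, and in particular not Borel \cite[Theorems 14.11 and 27.1]{Kec}.

\begin{deff}
Let $c<c'$. A functional $\Phi:\cH\to\R$ is {\it $(c,c')$-wild} if there is a continuous map $\cT\mapsto h_\cT$ from ${\rm Tr}$ to $\cH$ such that $\Phi(h_\cT)\le c$ for ill-founded $\cT$ and $\Phi(h_\cT)\ge c'$ for well-founded $\cT$.
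\end{deff}

\begin{prop}\label{nogo}
Let $\Phi$ be $(c,c')$-wild.

\noindent{\rm(1)} Every Borel $\Psi:\cH\to[-\infty,\infty]$ satisfies $\sup_h|\Psi(h)-\Phi(h)|\ge(c'-c)/2$.

\noindent{\rm(2)} Let $\mathcal W$ be a Polish space, $\pi:\mathcal W\to\R$ a Borel map, and $\mathcal S\subset\cH\times\mathcal W$ an analytic set. Suppose that for every $h$ there is a $w$ with $(h,w)\in\mathcal S$ and $\pi(w)=\Phi(h)$. Then some $(h,w)\in\mathcal S$ satisfies $\Phi(h)\le c$ and $\pi(w)\ge c'$.
\end{prop}

In (2), read $(h,w)\in\mathcal S$ as ``$w$ solves the problem with payoff $h$'', and $\pi(w)$ as $w(0,0)$. Take for instance $\mathcal W=C([0,T)\times\R^k)$. The viscosity subsolutions for an upper semicontinuous Hamiltonian form a closed subset of $\mathcal W$, as do the supersolutions for a lower semicontinuous one. Growth bounds, regularity bounds, and pointwise or relaxed terminal conditions are Borel. Part (2) says that if such conditions always accept the true value, they sometimes also accept a function that is much larger at the initial point. So the value is neither the unique solution nor the largest subsolution. Descriptions as a least supersolution are not excluded.

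\section{Games with Square-Integrable Controls}

Let $\U$ and $\V$ be non-empty closed subsets of Euclidean spaces, and let $\sigma$ be a constant $k\times d$ matrix. Let $b:[0,T]\times\R^k\times\U\times\V\to\R^k$ be a Borel function with
\begin{equation}\label{coef}
|b(t,0,u,v)|\le\gamma(1+|u|+|v|),\qquad |b(t,x,u,v)-b(t,x',u,v)|\le\gamma|x-x'|.
\end{equation}
The controls $\mu\in\mathcal U^t$ of player I are the progressively measurable $\U$-valued processes with $E\int_t^T|\mu_r|^2dr<\infty$. The set $\mathcal V^t$ of controls of player II is defined in the same way. Player II pays
\[
J(t,x,\mu,\nu;h)=E[h(X_T)],\qquad h\in\cH,
\]
where $X$ solves \eqref{sde}. This is the doubly reflected payoff of \cite{BY11} with $q=2$, generator $0$, and obstacles $-1$ and $2$, which are never touched.

\begin{deff}\label{strat}
(1) $\mathfrak E^t$ consists of the maps $\beta:\mathcal U^t\to\mathcal V^t$ that are non-anticipative as in \cite{FS}. That is, for each $s\in[t,T]$, if $\mu=\mu'$ a.e.\ on $[t,s]\times\Omega^t$, then $\beta(\mu)=\beta(\mu')$ a.e.\ on $[t,s]\times\Omega^t$.

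\noindent(2) $\mathfrak B^t$ consists of the maps $\beta(\mu)_r(\omega)=\beta(r,\omega,\mu_r(\omega))$ of \cite{BY11}. The $\V$-valued field $\beta(r,\omega,u)$ is jointly measurable, progressively in $(r,\omega)$, and is bounded by $\Psi_r(\omega)+\kappa|u|$ for some constant $\kappa$ and some square-integrable process $\Psi$.

\noindent(3) Fix $\kappa_0\ge0$. Then $\mathfrak L^t$ consists of those $\beta\in\mathfrak E^t$ for which there is a $\kappa\in\N$ such that $|\beta(\mu)|\le\kappa_0+\kappa|\mu|$ a.e.\ for all $\mu$. This is the growth bound of \cite{BY13}.
\end{deff}

We denote $\inf_\beta\sup_{\mu\in\mathcal U^t}J(t,x,\mu,\beta(\mu);h)$ by $W(t,x;h)$, $w_1(t,x;h)$ or $W^{\rm lin}(t,x;h)$ according as $\beta$ ranges over $\mathfrak E^t$, $\mathfrak B^t$ or $\mathfrak L^t$. The intrinsic priority value $\widehat w_1\ge w_1$ of \cite{BY11} uses a subclass of $\mathfrak B^t$ with some continuity in $\omega$. We need only that this subclass contains the bounded fields depending on $r$ alone.

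\begin{lemm}\label{cont}
If the controls of both players are bounded by a given constant, then for any non-empty class of strategies the value is a continuous function on $\cH$.
\end{lemm}

The same holds for any scheme that depends continuously on the restriction of $h$ to a compact set. Borel functionals are closed under countable suprema, infima and limits. Hence Proposition \ref{nogo}\,(1) applies to every iterated limit of such approximations, in any order and of any countable depth.

\section{Additive Games on Convex Cones}

In this section $\U\subset\V\subset\R^k$ are closed convex cones and $b(t,x,u,v)=u+v$. Player II can thus imitate any move of player I, but not necessarily undo it. Fix a point $e$ in the relative interior of $\U$. The Isaacs equation is
\begin{equation}\label{isaacs}
-\partial_tw-\tfrac12\tr(\sigma\sigma^T\nabla^2w)-H(\nabla w)=0,
\end{equation}
where
\[
H(p)=\sup_{u\in\U}\inf_{v\in\V}p\cdot(u+v)=
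\begin{cases}
-\infty,&p\notin\V^*,\\
0,&p\in\D:=\{p\in\V^*:p\cdot e=0\},\\
+\infty,&p\in\V^*\setminus\D.
\end{cases}
\]

\subsection{A Formula for the Value}

A {\it chain} from $z\in\R^k$ is a sequence $(z_j)_{j\ge0}$ with $z_0=z$ and $z_j-z_{j-1}\in e+\V$ for $j\ge1$. We define the {\it face-lift} of $h\in\cH$ by
\[
h^\flat(z)=\inf\Big\{\sup_{j\ge1}h(z_j):(z_j)\text{ is a chain from }z\Big\}.
\]
Translates of chains are chains, so $h^\flat\in\cH$.

\begin{thm}\label{formula}
For all $h\in\cH$, $t<T$ and $x\in\R^k$, we have $W(t,x;h)=E\big[h^\flat(x+\sigma B^t_T)\big]$.
\end{thm}

\begin{rem}
The function $h^\flat$ is nondecreasing along $\V$, and $h^\flat(\cdot+e)\le h^\flat$, as one sees by omitting $z_1$ from a chain. If $\sigma\sigma^T$ is invertible, $W$ is therefore smooth for $t<T$ with $\nabla W\in\D$. So it is a classical solution of \eqref{isaacs}. The difficulty described below lies in deciding which solution it is.
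\end{rem}

\begin{rem}
The exponent $2$ plays no role. The proof works for $L^p$ controls with $1\le p\le\infty$, since it uses only integrability and every control that it constructs is bounded.

For $d\ge1$, the strategy that it constructs uses the function $s\mapsto E\int_t^s|\mu_r|\,dr$. The definition of \cite{FS} allows this, but the stopping-time definitions of \cite{BL,BY13} do not. For $d=0$ these notions of non-anticipativity coincide.
\end{rem}

\subsection{When Is the Value Borel?}

\begin{thm}\label{dichotomy}
Assume that $\V$ has an interior point. Fix $t<T$ and $x\in\R^k$, and let $\Phi(h)=W(t,x;h)$.

\noindent{\rm(1)} If $H<+\infty$ everywhere, or if $\D$ has at most countably many extreme rays, then $\Phi$ is Borel.

\noindent{\rm(2)} Otherwise $\Phi$ is $(\e,1)$-wild for every $\e\in(0,1)$. The payoffs $h_\cT$ can be taken smooth, with bounded derivatives of all orders.

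\noindent{\rm(3)} In both cases the sets $\{\Phi<c\}$ are analytic.
\end{thm}

\begin{exam}\label{lorentz}
Let $L=\{y\in\R^3:y_3\ge(y_1^2+y_2^2)^{1/2}\}$, $\U=\R_+\times\{0\}\subset\R^4$ and $\V=\R_+\times L$. Then $\V^*=\V$ and $\D=\{0\}\times L$, so case (2) holds. The noise may be absent or nondegenerate. If $L$ is replaced by a solid polyhedral cone, case (1) holds.

Dimension four is the least possible for this family. Indeed, if $k\le3$ and $H$ takes the value $+\infty$, then $\D$ lies in a plane and has at most two extreme rays.
\end{exam}

\begin{cor}\label{cor}
Consider the game of Example \ref{lorentz}.

\noindent{\rm(1)} Every Borel functional $\Psi$ satisfies $\sup_{h\in\cH}|\Psi(h)-W(0,0;h)|\ge1/2$.

\noindent{\rm(2)} Let $\mathcal S\subset\cH\times C([0,T)\times\R^4)$ be an analytic set containing $(h,W(\cdot,\cdot;h))$ for every $h$. For each $\e>0$ there is $(h,w)\in\mathcal S$ with $W(0,0;h)\le\e$ and $w(0,0)\ge1$.

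\noindent{\rm(3)} Add a fifth state coordinate that does not move. There is a payoff $h\in C^\infty(\R^5;[0,1])$, not globally Lipschitz, whose value function $x\mapsto W(0,x;h)$ is not Borel measurable.
\end{cor}

\begin{rem}\label{isaacscond}
Isaacs' condition does not help. Put $\langle u\rangle=(1+|u|^2)^{1/2}$ and $\psi(u)=\langle u\rangle^{-1/2}u$, which maps every cone bijectively onto itself. The smooth drift
\[
\tilde b(u,v)=\psi(u)+\langle u\rangle^{1/2}\psi(v)
\]
satisfies \eqref{coef} and $\sup_u\inf_vp\cdot\tilde b=\inf_v\sup_up\cdot\tilde b=H(p)$. For $p\in\V^*$ this follows by taking $v=0$. For $p\notin\V^*$, a choice of $v$ with $p\cdot\psi(v)\le-|p|-n$ gives $p\cdot\tilde b\le-n$ for all $u$.

The two summands of $\tilde b$ are integrable velocities in $\U$ and $\V$. Player I can produce any bounded velocity in $\U$ with a bounded control, and player II, who sees $u$, can do the same in $\V$. The proof of Theorem \ref{formula} uses nothing else. So $W$ is unchanged, and Theorem \ref{dichotomy} holds for $\tilde b$.
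\end{rem}

\section{Random-Field Strategies and the Heat Equation}

For the strategies of \cite{BY11}, the value can be wild even when the Hamiltonian is finite and linear.

\begin{thm}\label{heat}
Let $k=5$, $T=3$, $\U=[0,\infty)$ and $\V=\{-2,-1,1,2\}$, and let $\sigma$ be any constant matrix. There is a drift $b$ satisfying \eqref{coef} with the following properties.

\noindent{\rm(1)} $\sup_u\inf_vp\cdot b=\inf_v\sup_up\cdot b=0$ for all $(t,x,p)$. Moreover, the four Hamiltonians $\underline H_1,\overline H_1,\underline H_2,\overline H_2$ of \cite[Section 3]{BY11} all equal $\frac12\tr(\sigma\sigma^T\Gamma)$, where $\Gamma$ is the Hessian variable.

\noindent{\rm(2)} The functionals $h\mapsto w_1(0,0;h)$ and $h\mapsto\widehat w_1(0,0;h)$ are $(\frac1{12},\frac14)$-wild.
\end{thm}

\begin{rem}
Theorem \ref{heat} is incompatible with the subsolution statement in \cite[Theorem 3.1\,(1)]{BY11}. By comparison for the heat equation, that statement would give $w_1(0,0;h)\le E[h(\sigma B^0_3)]$. For all our payoffs $h_\cT$ the right-hand side is at most $1/12$, while the left-hand side is at least $1/4$ when $\cT$ is well-founded.

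The gap is in the proof of the inequality ``$\le$'' in \cite[Theorem 2.1]{BY11}. The strategy $\beta^m$ pasted there is built from sets $A^n_i$ that depend on $\mu$, and it is then used against all $\mu$. This does not affect \cite{BY13}, whose strategies remember $\mu$. By Proposition \ref{nogo}\,(2), no change of the equation or of its side conditions within the Borel class can turn the statement into a characterization of $w_1$.
\end{rem}

\section{Strategies with Memory and Linear Growth}

The strategies of Section 3 have memory but no growth bound, and those of Section 4 have a growth bound but no memory. In deterministic games the two properties together restore an approximation theory.

For $\kappa\in\N$ and $R\in\N\cup\{\infty\}$, let $W_{\kappa,R}$ be the value when player I is restricted to $|\mu|\le R$, and player II uses non-anticipative strategies, defined on such controls, with $|\beta(\mu)|\le\kappa_0+\kappa|\mu|$. For finite $R$ this value is continuous in $h$ by Lemma \ref{cont}.

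\begin{prop}\label{linear}
Let $d=0$, $0\in\U$ and $0\in\V$.

\noindent{\rm(1)} For every $b$ satisfying \eqref{coef} and every $h\in\cH$,
\[
W^{\rm lin}(t,x;h)=\lim_{\kappa\to\infty}\lim_{R\to\infty}W_{\kappa,R}(t,x;h).
\]

\noindent{\rm(2)} For $k=2$, $\U=\R_+\be_1$, $\V=\R_+^2$ and $b=u+v$, the functional $W^{\rm lin}(0,0;\cdot)$ is not the pointwise limit of any sequence of continuous functionals on $\cH$.
\end{prop}

\section{Proofs}

\subsection{Proofs of Sections 1 and 2}

\noindent{\bf Proof of Proposition \ref{nogo}:}
(1) If the supremum were smaller, the well-founded trees would form the Borel set $\{\cT:\Psi(h_\cT)>(c+c')/2\}$.

(2) Consider the set of trees $\cT$ for which some $w$ satisfies $(h_\cT,w)\in\mathcal S$ and $\pi(w)\ge c'$. It is analytic and contains all well-founded trees. Since those do not form an analytic set, it also contains an ill-founded tree $\cT$. Take $h=h_\cT$. \qed

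\medskip\noindent{\bf Proof of Lemma \ref{cont}:}
By \eqref{coef} and Gronwall's inequality, $E|X_T|\le C$ uniformly over the bounded controls. Hence $|E[h(X_T)]-E[h'(X_T)]|\le\sup_{|z|\le\rho}|h(z)-h'(z)|+C/\rho$ for all $\rho>0$. This bound is preserved by suprema and infima. \qed

\subsection{Proofs of Section 3}

Since $e\in\V$, every subsequence of a chain that keeps $z_0$ is a chain. Therefore
\begin{equation}\label{liminf}
h^\flat(z)\le\liminf_{j\to\infty}h(z_j)\quad\text{for every chain from }z.
\end{equation}
Since $e$ is relatively interior to $\U$, for each $\rho>0$ there is an $n$ such that $ne-u\in\U\subset\V$ for all $u\in\U$ with $|u|\le\rho$. So every chain has a subsequence that keeps $z_0$ and, after relabeling, satisfies
\begin{equation}\label{thin}
z_j-z_{j-1}-u\in\V\quad\text{for all }j\ge1\text{ and all }u\in\U\text{ with }|u|\le2^j.
\end{equation}

\noindent{\bf Proof of Theorem \ref{formula}:} Put $Z=x+\sigma B^t_T$.

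\smallskip\noindent{\bf 1)} We first show that $W\ge E[h^\flat(Z)]$. Fix $\beta\in\mathfrak E^t$. We construct times $t=t_0<t_1<\dots<T$ and bounded deterministic controls $\mu^j$ vanishing after $t_j$. Let $\mu^0=0$. Given $t_{j-1}$ and $\mu^{j-1}$, let $t'=(t_{j-1}+T)/2$ and
\[
\mu^j=\mu^{j-1}+\frac{e}{t'-t_{j-1}}\one_{(t_{j-1},t']}.
\]
Then choose $t_j\in[t',T)$ with $E\int_{t_j}^T|\beta(\mu^j)_r|\,dr\le1/j$. Define
\[
Z_j=Z+je+\int_t^{t_j}\beta(\mu^j)_r\,dr,\qquad j\ge0.
\]
The controls $\mu^j$ and $\mu^{j-1}$ agree on $[t,t_{j-1}]$, and so do the responses. Hence
\[
Z_j-Z_{j-1}=e+\int_{t_{j-1}}^{t_j}\beta(\mu^j)_r\,dr\in e+\V\quad\text{a.s.},
\]
and $(Z_j)$ is a.s.\ a chain from $Z$. The terminal state under $(\mu^j,\beta(\mu^j))$ differs from $Z_j$ by at most $1/j$ in $L^1$. By Fatou's lemma and \eqref{liminf},
\[
\sup_\mu J(t,x,\mu,\beta(\mu);h)\ge\liminf_jE[h(Z_j)]\ge E[h^\flat(Z)].
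\]

\smallskip\noindent{\bf 2)} For the reverse inequality, fix $\e>0$. Choose $\theta\in[t,T)$ and an $\mathcal F^t_\theta$-measurable $Z_0$ with finitely many values such that $E|Z-Z_0|\le\e$. For each value of $Z_0$, pick an $\e$-optimal chain satisfying \eqref{thin}. This gives $\mathcal F^t_\theta$-measurable variables $Z_j$, each with finitely many values, such that $h(Z_j)\le h^\flat(Z_0)+\e$ for $j\ge1$.

Given $\mu\in\mathcal U^t$, put $M_s=\int_t^s\mu_r\,dr$ and $m(s)=E\int_t^s|\mu_r|\,dr$. Define deterministic times
\[
s_0=t,\qquad s_j=\inf\{s\in[t,T]:m(s)\ge(j-1)\e\}\quad(j\ge1),
\]
with $\inf\emptyset=\infty$. Then $s_1=t$. Let $N$ be the largest index with $s_N<T$; it is finite because $m(T)<\infty$. For $1\le j\le N$ let $A_j=M_{s_j}-M_{s_{j-1}}\in\U$. We have $E|A_j|\le\e$ and $E|M_T-M_{s_N}|\le\e$. Set $A_j'=A_j\one_{\{|A_j|\le2^j\}}$ and $\theta_j=\theta\vee s_j<T$, and define
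\[
\beta(\mu)_r=\sum_{j=1}^N\frac{Z_j-Z_{j-1}-A'_j}{T-\theta_j}\,\one_{\{r>\theta_j\}}.
\]
This process is bounded and progressively measurable, and it is $\V$-valued by \eqref{thin}. On $[t,s]$ only the terms with $s_j<s$ contribute. These terms are determined by the restriction of $\mu$ to $[t,s]\times\Omega^t$, so $\beta\in\mathfrak E^t$.

By Markov's inequality, $A_j'=A_j$ for all $j\le N$ outside an event of probability at most $\sum_j2^{-j}\e=\e$. Outside that event,
\[
X_T=Z_N+(Z-Z_0)+(M_T-M_{s_N}).
\]
It follows that
\[
E[h(X_T)]\le E[h(Z_N)]+3\e\le E[h^\flat(Z_0)]+4\e\le E[h^\flat(Z)]+5\e. \tag*{\qed}
\]

\medskip
From now on $\V$ has an interior point $v_0$ with $|v_0|=1$. The set $\Sigma=\{p\in\V^*:p\cdot v_0=1\}$ is compact and convex, and it meets every ray of $\V^*$. A vector $y$ lies in $\V$ if and only if $p\cdot y\ge0$ for all $p\in\Sigma$.

The next lemma is a form of the classical description of extreme points by upper envelopes; see \cite{Phe}.

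\begin{lemm}\label{peak}
Let $p_0$ be an extreme point of $\Sigma$, let $N\ni p_0$ be relatively open in $\Sigma$, and let $\delta>0$. There is a $c\in\V$ with $p_0\cdot c<\delta$ and $p\cdot c\ge2$ for all $p\in\Sigma\setminus N$.
\end{lemm}

\noindent{\bf Proof:} The convex hull $\mathcal K$ of $(\Sigma\times\{0\})\cup((\Sigma\setminus N)\times\{2\})$ is compact. Since $p_0$ is extreme, $(p_0,0)$ is the only point of $\mathcal K$ with first component $p_0$. Separating $(p_0,\delta)$ from $\mathcal K$ gives $q\in\R^k$ and $\lambda,\alpha\in\R$ with
\[
q\cdot p+\lambda y\le\alpha<q\cdot p_0+\lambda\delta\quad\text{for all }(p,y)\in\mathcal K.
\]
Taking $(p,y)=(p_0,0)$ shows that $\lambda>0$. The vector $c=(\alpha v_0-q)/\lambda$ satisfies $p_0\cdot c<\delta$, and $p\cdot c\ge y$ for all $(p,y)\in\mathcal K$. In particular $c\in\V$. \qed

\begin{lemm}\label{embed}
Suppose that $\D$ has uncountably many extreme rays. There are points $y_s\in\V$ and $p_s\in\Sigma$, $s\in\N^{<\N}$, such that $y_\emptyset=0$, $y_{si}-y_s\in e+\V$, and
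\begin{equation}\label{sep}
p_{s'}\cdot(y_s-y_{s'})>1\quad\text{whenever }s\not\preceq s'.
\end{equation}
\end{lemm}

\noindent{\bf Proof:} The set $\Sigma\cap\D$ is a face of $\Sigma$ with uncountably many extreme points, and these are extreme in $\Sigma$. Let $\mathcal E$ consist of those among them at which they condense. Then $\mathcal E$ is non-empty and has no isolated point.

We construct $y_s\in\V$, relatively open sets $N_s\subset\Sigma$, and $p_s\in\mathcal E\cap N_s$ such that
\begin{equation}\label{ind}
p_s\cdot y_s<1\quad\text{and}\quad p\cdot y_s\ge2\ \text{ for }p\in\Sigma\setminus N_s.
\end{equation}
Start with $y_\emptyset=0$, $N_\emptyset=\Sigma$ and any $p_\emptyset\in\mathcal E$.

Suppose that the objects with index $s$ are given. The relatively open set $\{p\in N_s:p\cdot y_s<1,\ p\ne p_s\}$ contains distinct points $p_{si}\in\mathcal E$, $i\in\N$, converging to $p_s$. Choose pairwise disjoint neighborhoods $N_{si}$ of these points inside that set. Lemma \ref{peak} gives $c_i\in\V$ with $p_{si}\cdot c_i<1-p_{si}\cdot y_s$ and $p\cdot c_i\ge2$ on $\Sigma\setminus N_{si}$. Put $y_{si}=y_s+e+c_i$. As $p_{si}\cdot e=0$ and $y_s+e\in\V$, \eqref{ind} holds for $si$.

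Now let $s\not\preceq s'$. If $s'$ is a proper initial segment of $s$, then $N_s\subset N_{s'i}$ for some $i$, and this set omits $p_{s'}$. If $s$ and $s'$ are incomparable, then $N_s\cap N_{s'}=\emptyset$. In both cases $p_{s'}\notin N_s$, and \eqref{ind} gives \eqref{sep}. \qed

\medskip\noindent{\bf Proof of Theorem \ref{dichotomy}:}

\smallskip\noindent{\bf 1)} If $H<+\infty$ everywhere, then $-e\in\V^{**}=\V$, so $e+\V=\V$ and $h^\flat(z)=\inf_{z+\V}h$. This is upper semicontinuous in $(h,z)$. By Theorem \ref{formula} and Fubini's theorem, $\Phi$ is Borel.

Suppose next that $\D$ has at most countably many extreme rays. Let $\mathscr F$ be the countable family of cones $\D\cap{\rm span}(p_1,\dots,p_m)$, where $m\ge0$ and the $p_i$ lie on extreme rays of $\D$. For $F\in\mathscr F$, the set
\[
O_F=\{y:p\cdot y<0\text{ for all }p\in F\cap\Sigma\}
\]
is open and non-empty, and $O_F+e=O_F$. Its translates play the role of the ideal points of a causal order in \cite{GKP}. Define
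\[
\Lambda(F,a;h)=\sup_{y\in O_F}\ \inf\{h(a+y'):y'\in O_F\cap(y+\V)\}.
\]
We claim that
\begin{equation}\label{faces}
h^\flat(z)=\inf\{\Lambda(F,a;h):F\in\mathscr F,\ a\in\R^k,\ z-a\in O_F\}.
\end{equation}

Let $z-a\in O_F$ and $\e>0$, and put $z_0=z$. If $z_{j-1}-a\in O_F$, then $y=z_{j-1}-a+e\in O_F$. So there is a $z_j\in z_{j-1}+e+\V$ with $z_j-a\in O_F$ and $h(z_j)\le\Lambda(F,a;h)+\e$. This proves ``$\le$'' in \eqref{faces}.

Conversely, let $(z_j)$ be a chain from $z$, and let $c=\sup_{j\ge1}h(z_j)$. Let $S$ be the subspace of those $p$ for which $p\cdot z_j$ converges. Choose $a$ with $p\cdot a=\lim_jp\cdot z_j$ for $p\in S$, and put $F=\V^*\cap S$. For $p\in\V^*$, the increments of $p\cdot z_j$ are at least $p\cdot e\ge0$. Hence $F\subset\D$, and $p\cdot z_j\to\infty$ for $p\in\V^*\setminus F$. Also, if $p,p'\in\V^*$ and $p+p'\in F$, then $p,p'\in F$. Thus the extreme rays of $F$ are extreme in $\D$. They span the same space as $F$, so $F=\D\cap{\rm span}\,F\in\mathscr F$.

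Fix $\e>0$ and put $a'=a+\e v_0$. Then $z-a'\in O_F$. Given $y\in O_F$, choose $\delta\in(0,\e)$ with $y+\delta v_0\in O_F$. The relatively open sets
\[
\{p\in\Sigma:p\cdot(z_j-a-\delta v_0-y)>0\},\qquad j\ge1,
\]
increase with $j$ and cover $\Sigma$. By compactness, one of them is all of $\Sigma$. For that $j$, the point $y'=z_j-a-\delta v_0$ lies in $y+\V$. It also lies in $O_F$, and $h(a'+y')=h(z_j+(\e-\delta)v_0)\le c+\e$. So $\Lambda(F,a';h)\le c+\e$, which proves \eqref{faces}.

The inner infimum in $\Lambda$ is upper semicontinuous in $h$. It does not decrease when $y$ is replaced by a point of $O_F\cap(y+\V)$, and this set contains a rational point. So the supremum may be restricted to rational $y$. Moreover, $\Lambda$ is $1$-Lipschitz in $a$ and the constraint $z-a\in O_F$ is open. So $a$ may be taken rational in \eqref{faces}. It follows that $(h,z)\mapsto h^\flat(z)$ is Borel, and hence so is $\Phi$.

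\smallskip\noindent{\bf 2)} Take $y_s$ and $p_s$ from Lemma \ref{embed}. Choose a smooth $\phi\in\cH$, supported in $\{|z|\le R\}$ with $R\ge1$, such that $E[\phi(x+\sigma B^t_T)]\ge1-\e$. Put $\rho=\max_{p\in\Sigma}|p|\ge1$ and $\lambda=3R\rho$, and define
\begin{equation}\label{hT}
h_\cT(z)=1-\sum_{s\in\cT}\phi(z-\lambda y_s).
\end{equation}
By \eqref{sep}, the points $\lambda y_s$ are more than $3R$ apart. So $h_\cT$ lies in $\cH$, has bounded derivatives of all orders, and depends continuously on $\cT$.

Suppose that $\cT$ has an infinite branch $\emptyset=s^0\prec s^1\prec\cdots$. For every $z$, the points $z_j=z+\lambda y_{s^j}$ form a chain from $z$, because $\lambda\ge1$. Along it, $h_\cT(z_j)\le1-\phi(z)$. Hence $h_\cT^\flat\le1-\phi$, and Theorem \ref{formula} gives $\Phi(h_\cT)\le\e$.

Conversely, suppose that $h_\cT^\flat(z)<1$ for some $z$. Then there are a chain $(z_j)$ and nodes $s^j\in\cT$ with $|z_j-\lambda y_{s^j}|\le R$ for $j\ge1$. For every $p\in\Sigma$,
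\[
p\cdot(y_{s^j}-y_{s^{j+1}})\le\lambda^{-1}\big(p\cdot(z_j-z_{j+1})+2R\rho\big)\le\tfrac23.
\]
Taking $p=p_{s^{j+1}}$, we see from \eqref{sep} that $s^j\preceq s^{j+1}$. Since $H$ takes the value $+\infty$, some $p\in\V^*$ has $p\cdot e>0$, so the chain is unbounded. Therefore $(s^j)$ is not eventually constant, and $\cT$ is ill-founded. For well-founded $\cT$ we conclude that $h^\flat_\cT\equiv1$ and $\Phi(h_\cT)=1$.

\smallskip\noindent{\bf 3)} For each $n$, choose a finitely supported probability $\sum_i\pi_{n,i}\delta_{z_{n,i}}$ within Wasserstein-$1$ distance $1/n$ of the law of $x+\sigma B^t_T$. Since $h^\flat\in\cH$, we have $\Phi(h)<c$ if and only if there are an $n$ and chains $(z^i_j)_j$ from the points $z_{n,i}$ with
\[
\sum_i\pi_{n,i}\sup_{j\ge1}h(z^i_j)<c-1/n.
\]
This describes $\{\Phi<c\}$ as a countable union of projections of Borel sets. \qed

\medskip\noindent{\bf Proof of Corollary \ref{cor}:}
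Parts (1) and (2) follow from Theorem \ref{dichotomy}\,(2) and Proposition \ref{nogo}.

For (3), identify ${\rm Tr}$ with a compact subset of $\R$. For each $s$, the set $\{\cT:s\in\cT\}$ is open and closed in ${\rm Tr}$. So its indicator extends to a smooth function $\chi_s:\R\to[0,1]$. With the notation of \eqref{hT}, for $(t,x)=(0,0)$ and $\e=1/2$, put
\[
h(z,\tau)=1-\sum_{s\in\N^{<\N}}\chi_s(\tau)\,\phi(z-\lambda y_s).
\]
The sum is locally finite with disjoint supports, so $h\in C^\infty(\R^5;[0,1])$. For $\tau=\cT\in{\rm Tr}$, the value at time $0$ and state $(0,\tau)$ is $W(0,0;h_\cT)$. It equals $1$ exactly when $\cT$ is well-founded, so it is not Borel in $\tau$. \qed

\subsection{Proofs of Section 4}

\noindent{\bf Proof of Theorem \ref{heat}:}

\smallskip\noindent{\bf 1)} {\it Compact sets.} We use a coding that goes back to Hurewicz; see \cite[Section 27]{Kec}. For a finite or infinite sequence $s$ in $\N$, put
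\[
a(s)=\sum_i3^{-(s_1+\dots+s_i)}\in[0,1].
\]
The ternary digits of $a(s)$ are $0$ or $1$, and $s$ lists the gaps between the ones. So $a$ is injective. Let $Q=\{q_1,q_2,\dots\}$ be the set of codes of finite sequences. For a tree $\cT$, let $K_\cT$ be the set of codes of its nodes and of its infinite branches.

A number with ternary digits $0$ and $1$ lies in $K_\cT$ exactly when each of its finite truncations codes a node of $\cT$. Thus $K_\cT$ is compact and non-empty. If two trees agree on the finitely many $s$ with $\sum_is_i\le m$, the corresponding sets are within Hausdorff distance $3^{-m}$. Finally,
\begin{equation}\label{hur}
K_\cT\subset Q\quad\Longleftrightarrow\quad\cT\text{ is well-founded}.
\end{equation}

\smallskip\noindent{\bf 2)} {\it Curves.} Let $I_n=[1-2^{1-n},1-2^{-n})$. For $a,r\in[0,1]$, set
\[
g(a,r)=\sum_{n:\,q_n\ne a}\dist\big(|I_n\cap[0,r]|,\ (a-q_n)\mathbb Z\big).
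\]
The $n$-th term is at most $\min\{2^{-n},|a-q_n|\}$, so $g$ is jointly continuous. Each $g(a,\cdot)$ is $1$-Lipschitz and vanishes at $0$. On $I_n$ its slope is $\pm1$ a.e.\ if $a\ne q_n$, and $0$ if $a=q_n$. Therefore
\begin{equation}\label{bang}
|\partial_rg(a,r)|=1\text{ for a.e.\ }r\quad\Longleftrightarrow\quad a\notin Q.
\end{equation}
For $r\in[0,1]$, $x\in\R^5$ and a non-empty compact $K\subset[0,1]$, define
\begin{align*}
\Delta(r,x)&=\dist\big((x_1,x_2,x_3),\ \{\rho\,(1,a,g(a,r)):\rho\ge0,\ a\in[0,1]\}\big),\\
\Delta_K(x)&=\dist\big((x_1,x_2),\ \{\rho\,(1,a):\rho\ge0,\ a\in K\}\big).
\end{align*}
These are distances to closed cones, so they are $1$-Lipschitz and positively homogeneous in $x$. Also $\Delta$ is jointly continuous, and $|\Delta_K(x)-\Delta_{K'}(x)|$ is at most $|x|$ times the Hausdorff distance between $K$ and $K'$.

\smallskip\noindent{\bf 3)} {\it The game.} Fix $M\ge24$ so large that
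\begin{equation}\label{M}
\frac{24}{M}\,\exp(12)\,E\Big[\sup_{r\le3}|\sigma B^0_r|\Big]\le\frac1{12}.
\end{equation}
For $v=\pm2$, let $b(t,x,u,v)=\pm(u\wedge1)(M+|x_1|)\,\be_5$. For $v=\pm1$, let
\[
b(t,x,u,v)=
\begin{cases}
u\,\be_1,&0\le t<1,\\
(u\wedge1)\,x_1(v\be_2+2\be_4),&1\le t<2,\\
(u\wedge1)\big[x_1(v\be_3+2\be_4)+\Delta(t-2,x)\be_4\big],&2\le t\le3.
\end{cases}
\]
This drift is $4$-Lipschitz in $x$ and satisfies \eqref{coef}.

We have $|b(t,x,u,v)|\le Cu(1+|x|)$. Given $p$, choose $v=\pm2$ with $vp_5\le0$. Then for all $t',x',p',u$,
\[
p'\cdot b(t',x',u,v)\le(M+|x_1'|)\,|p'-p|.
\]
So $u=0$ secures $p\cdot b\ge0$ against every $v$, and this $v$ secures $p\cdot b\le0$ against every $u$. The four Hamiltonians of \cite{BY11} are obtained from $\sup_u\inf_v$ and $\inf_v\sup_u$ by inserting upper or lower limits in the remaining variables and in $u$, and by imposing constraints that eventually admit these two choices. The two bounds above are stable under those operations. This proves (1).

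For a tree $\cT$, put $K=K_\cT$ and
\[
G(x)=\max\{|x_5|,\ x_4-4x_1+\Delta_K(x)\},\qquad h_\cT=\min\{1,4G/M\}.
\]
The function $G$ is $6$-Lipschitz, so $h_\cT$ is $(24/M)$-Lipschitz and lies in $\cH$. It depends continuously on $\cT$, and $h_\cT(0)=0$.

Given controls $(\mu,\nu)$, let $\xi$ solve the noise-free equation $\dot\xi_r=b(r,\xi_r,\mu_r,\nu_r)$, $\xi_0=0$, for each $\omega$. Gronwall's inequality and \eqref{M} give
\begin{equation}\label{noise}
\big|J(0,0,\mu,\nu;h_\cT)-E[h_\cT(\xi_3)]\big|\le\tfrac1{12}.
\end{equation}
Superscripts on $\xi$ will denote coordinates.

\smallskip\noindent{\bf 4)} {\it Ill-founded trees.} By \eqref{hur} there is an $a\in K\setminus Q$. By \eqref{bang} there is a deterministic control $\nu$ with values $\pm1$ such that $\int_1^2\nu_r\,dr=a$ and $\nu_r=\partial_rg(a,r-2)$ a.e.\ on $[2,3]$. Player II uses $\nu$ against every $\mu$.

Put $R=\int_0^1\mu_r\,dr\ge0$ and $\delta=\int_1^3(1-\mu_r\wedge1)\,dr$. For $r\in[2,3]$ we have $\xi^1_r=R$ and
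\[
|\xi^2_r-Ra|+|\xi^3_r-Rg(a,r-2)|\le R\delta.
\]
Hence $\Delta(r-2,\xi_r)\le R\delta$ and $\Delta_K(\xi_3)\le R\delta$. Consequently $\xi^4_3\le2R(2-\delta)+R\delta$, and so $\xi^4_3-4\xi^1_3+\Delta_K(\xi_3)\le0$. As $\xi^5_3=0$, we get $h_\cT(\xi_3)=0$. By \eqref{noise},
\[
w_1(0,0;h_\cT)\le\widehat w_1(0,0;h_\cT)\le\tfrac1{12}.
\]

\smallskip\noindent{\bf 5)} {\it Well-founded trees.} Now $K\subset Q$. Fix $\beta\in\mathfrak B^0$. For $n\in\N$, let $u^n_r=n$ on $[0,1)$ and $u^n_r=1$ on $[1,3]$, and put $v^n_r(\omega)=\beta(r,\omega,u^n_r)$. On $[1,3]$ this process does not depend on $n$, and there we call it $v$. Consider the three admissible controls
\[
\mu^{n,0}=u^n,\qquad\mu^{n,+}=u^n\one_{\{v^n\ne-2\}},\qquad\mu^{n,-}=u^n\one_{\{v^n\ne2\}}.
\]
Where one of them vanishes, so does the drift. Elsewhere the response is $v^n$. In all three plays $\xi^1\ge0$, and on $[1,3]$
\[
\xi^1_r=R_n:=n\,\big|\{r<1:|v^n_r|=1\}\big|.
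\]
In the play against $\mu^{n,\pm}$,
\begin{equation}\label{escape}
|\xi^5_3|=\int_0^3(M+\xi^1_r)\one_{\{v^n_r=\pm2\}}\,dr.
\end{equation}

Fix $\omega$, and let $\ell=|\{r\in[1,3]:|v_r|=2\}|$. If $\ell=0$, put $a=\int_1^2v_r\,dr$, $y(r)=\int_2^{2+r}v_s\,ds$, $\zeta_r=(1,a,y(r),0,0)$, and
\[
\eta=\int_0^1\Delta(r,\zeta_r)\,dr+\Delta_K(\zeta_1).
\]
We claim that $\eta>0$. Otherwise $a\in K\subset Q$ and $y=g(a,\cdot)$. This contradicts \eqref{bang}, because $|\dot y|=1$ a.e. Note that neither $\ell$ nor $\eta$ depends on $n$.

For each $n$, one of three cases occurs.

(a) $R_n<n/2$. Then $|v^n|=2$ on more than half of $[0,1)$. By \eqref{escape}, $|\xi^5_3|\ge M/4$ in one of the plays $\pm$.

(b) $R_n\ge n/2$ and $\ell>0$. By \eqref{escape}, $|\xi^5_3|\ge n\ell/4$ in one of the plays $\pm$.

(c) $R_n\ge n/2$ and $\ell=0$. In the play against $\mu^{n,0}$, the first three coordinates of $\xi_{2+r}$ are those of $R_n\zeta_r$. By homogeneity, $\xi^4_3-4\xi^1_3+\Delta_K(\xi_3)=R_n\eta\ge n\eta/2$.

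So for every $\omega$ and all large $n$, at least one of the three plays ends with $G(\xi_3)\ge M/4$, that is, with $h_\cT(\xi_3)=1$. Applying Fatou's lemma to the sum of the three payoffs gives $\sup_\mu E[h_\cT(\xi_3)]\ge1/3$. By \eqref{noise},
\[
\widehat w_1(0,0;h_\cT)\ge w_1(0,0;h_\cT)\ge\tfrac13-\tfrac1{12}=\tfrac14. \tag*{\qed}
\]

\subsection{Proofs of Section 5}

\noindent{\bf Proof of Proposition \ref{linear}:}

\smallskip\noindent{\bf 1)} Clearly $W_{\kappa,\infty}$ decreases to $W^{\rm lin}$ as $\kappa\to\infty$. Fix $\kappa$ and $h$, and write $W_R=W_{\kappa,R}$. Constants $C$ depend only on $\gamma,T,\kappa_0,\kappa$. The functions $W_R(s,\cdot)$ are $C$-Lipschitz. As $R\to\infty$ they increase to a limit $\overline W(s,\cdot)\le W_\infty(s,\cdot)$, and the convergence is locally uniform in $x$. We must show that $W_\infty\le\overline W$.

Let $\beta$ be $\e$-optimal for $W_R(t,x)$. Freezing $\mu$ on $[t,s]$ turns $\beta$ into a strategy on $[s,T]$. Hence, along the play $(\mu,\beta(\mu))$,
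\begin{equation}\label{freeze}
W_R(s,X_s)\le W_R(t,x)+\e\quad\text{for all }s\in[t,T]\text{ and }|\mu|\le R.
\end{equation}
Taking $\mu=0$ and letting $\e\to0$ and $R\to\infty$ gives
\begin{equation}\label{oneside}
\overline W(s,x)\le\overline W(t,x)+C(1+|x|)(s-t),\qquad t\le s.
\end{equation}

We claim that for all $(t,x)$, $K$ and $\e>0$, there is a strategy on the controls bounded by $K$ that obeys the growth bound and satisfies
\begin{equation}\label{stage}
\overline W(s,X_s)\le\overline W(t,x)+3\e\quad\text{for all }s\in[t,T]\text{ and }|\mu|\le K.
\end{equation}
Indeed, the trajectories with $|\mu|\le K$ and $|\nu|\le\kappa_0+\kappa K$ stay in a fixed ball and have a common Lipschitz constant. By \eqref{oneside}, there is a finite grid $(s_i)$ in $[t,T]$ such that $\overline W(s,X_s)\le\overline W(s_i,X_{s_i})+\e$ on $[s_i,s_{i+1}]$ along all of them. Choose $R\ge K$ with $\overline W\le W_R+\e$ on that ball at the grid times. Then \eqref{freeze} gives \eqref{stage}.

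We now define a strategy on all of $\mathcal U^t$, in stages. Let $(t_1,x_1)=(t,x)$. Suppose that stage $j$ starts at $(t_j,x_j)$. Put $\e_j=2^{-j}\e$ and $K_j=\max\{1+|x_j|,1/\e_j\}$. Let $\beta_j$ satisfy \eqref{stage} for $(t_j,x_j)$, $K_j$ and $\e_j$. Player II plays $\beta_j(\mu')$, where $\mu'=\mu\one_{\{|\mu|\le K_j\}}$. The stage ends at the first time $t_{j+1}$ at which
\[
\int_{t_j}^{t_{j+1}}|\mu_r|\one_{\{|\mu_r|>K_j\}}\,dr=\e_j,
\]
or at $T$ if there is no such time. We let $x_{j+1}$ be the state at $t_{j+1}$.

A stage that ends before $T$ has $\int_{t_j}^{t_{j+1}}|\mu_r|^2dr\ge K_j\e_j\ge1$. So there are finitely many stages. The resulting strategy is non-anticipative and obeys the growth bound.

Let $X'$ be the trajectory from $(t_j,x_j)$ under $(\mu',\beta_j(\mu'))$. It is bounded by $CK_j$. On $\{|\mu|>K_j\}$ the response is bounded by $\kappa_0$, so replacing $\mu'$ by $\mu$ changes the drift at $X'$ by at most $C|\mu|$. Gronwall's inequality gives $|x_{j+1}-X'_{t_{j+1}}|\le C\e_j$. Together with \eqref{stage}, this yields
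\[
\overline W(t_{j+1},x_{j+1})\le\overline W(t_j,x_j)+C\e_j.
\]
Summing over the stages and using $\overline W(T,\cdot)=h$, we obtain $h(X_T)\le\overline W(t,x)+C\e$ for every $\mu$. This proves (1).

\smallskip\noindent{\bf 2)} For $\alpha\in\N^\N$, put $\varphi_\alpha(y)=\int_0^{y\vee0}\alpha_{\lceil r\rceil}\,dr$ and
\[
h_\alpha(x)=\min\big\{1,\ \dist(x,\{z:z_2\ge\varphi_\alpha(z_1)\})\big\}.
\]
The map $\alpha\mapsto h_\alpha\in\cH$ is continuous.

If $\alpha$ is bounded, the strategy $\beta(\mu)=(\max_n\alpha_n)|\mu|\,\be_2$ shows that $W^{\rm lin}(0,0;h_\alpha)=0$. If $\alpha_n\to\infty$, then $\varphi_\alpha$ is superlinear. Against any strategy with growth constant $\kappa$, the control $\mu=n\be_1$ gives $X^1_T\ge nT$ and $X^2_T\le(\kappa_0+\kappa n)T$. So $h_\alpha(X_T)=1$ for large $n$, and $W^{\rm lin}(0,0;h_\alpha)=1$.

Both kinds of sequence are dense in $\N^\N$. Hence $\alpha\mapsto W^{\rm lin}(0,0;h_\alpha)$ is nowhere continuous. But a pointwise limit of continuous functions on a Polish space has a point of continuity \cite[Theorem 24.14]{Kec}. This proves (2). \qed

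\end{document}
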